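# The design effect as a computational cost of variable selection in survey data: lower bounds under ETH and LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

When the model is correct and the design is ignorable, survey weights are usually regarded as a loss of efficiency. We show that in variable selection this loss can be unavoidable in polynomial time, although exhaustive search avoids it. We consider stratified samples of size $n$ from a sparse Gaussian linear model with $p$ covariates that are nearly uncorrelated in the population. Let $D$ be Kish's design effect and $b$ a lower bound on the nonzero coefficients. Under a mild sample-size condition, a retuned weighted penalized pseudo-likelihood procedure is consistent once $nb^2$ exceeds about $2D\log p$. Under the randomized exponential time hypothesis (ETH), every polynomial-time procedure needs $nb^2$ of order $D\log p$ on some class of populations with bounded weights. On that class, unweighted best-subset BIC needs only $C\log p$, where $C$ depends on the procedure's running time but not on $D$. Under the subexponential hardness of learning with errors (LWE), the lower bound holds with the sharp constant 2, on populations where best-subset BIC needs only a power of $\log p$.

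**Key Words:** Variable selection; Sampling weights; Design effect; BIC; Penalized likelihood; Computational lower bound.

## 1 Introduction

Analysts of survey data must decide whether to use the sampling weights. If selection depends only on the covariates and the regression model is correct, the unweighted likelihood is valid, and weighting inflates variances (DuMouchel and Duncan 1983). The inflation is commonly measured by the design effect $D$ of Kish (1965). Unweighted selection criteria also remain consistent under such designs (An, Dagdoug and Haziza 2026).

Xu, Chen and Mantel (2013) proposed a weighted BIC and proved selection consistency. To avoid best-subset search, they evaluate it along the path of a penalized pseudo-likelihood (PPL). One of their simulations is surprising. Their second sampling plan depends only on covariates, and it raises a correlation from about 0.02 in the population to 0.5 in the sample. The model is correct, yet in one case weighting raises the positive selection rate from 0.65 to 0.89 and also lowers the false discovery rate.

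This suggests that weights have a computational role: they restore the weak correlations on which penalized methods rely. It also raises the question of how far PPL can be improved. Can a fast method use the oversampled units at full strength, and so avoid the factor $D$?

Under standard complexity hypotheses, the worst-case answer is no, already in the Gaussian linear model. Let $b$ be a lower bound on the nonzero coefficients.

- With an $L_1$ penalty and a retuned BIC multiplier, weighted PPL succeeds when $nb^2$ is slightly above $2D\log p$, provided the population correlations are small (Theorem 1).
- If a heavily sampled stratum separates the true model from its rivals, unweighted best-subset BIC succeeds at a signal level that does not involve $D$ (Theorem 2).
- Under ETH, every polynomial-time procedure needs a signal of order $D\log p$ on some separated class, even with bounded weights. Under a weaker form of separation, which still allows consistent selection, the constant 2 cannot be lowered (Theorem 3 and Section 5.1).
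- Under subexponential LWE, the constant 2 is sharp on separated populations with polylogarithmic sparsity and margin. Below it, a polynomial-time procedure cannot even recover a fixed fraction of the influential variables within a model of moderate size (Theorem 4).

The closest earlier results concern non-survey regression. Zhang, Wainwright and Jordan (2014) proved that polynomial-time prediction must pay for a small restricted eigenvalue, and Gao and Aragam (2025) transferred this to variable selection. Both use fixed designs and lose a power of the sparsity. They therefore give a gap only when the restricted eigenvalue tends to zero.

Other hardness results address different quantities. Gupte, Vafa and Vaikuntanathan (2024) reduced lattice problems to sparse prediction with Gaussian covariates. Kelner, Koehler, Meka and Rohatgi (2024) and Buhai, Ding and Tiegel (2024) gave evidence, through sparse principal components, for a gap in the dependence on sparsity. Lin, Mirrokni and Woodruff (2026) bounded the output size in sparse least squares. On the algorithmic side, Kelner, Li, Liu, Sidford and Tian (2023) reweighted rows to exploit a well-behaved subsample.

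To our knowledge, no earlier lower bound involves the design effect, or determines the polynomial-time signal threshold in terms of the smallest eigenvalue with its exact constant. We obtain the latter for independent observations in Section 5.2. The main difficulty is that the ordinary part of the sample leaks information about every coefficient. The hard problem placed in the oversampled stratum must survive this leakage.

Section 2 sets out the model and Section 3 the procedures. Section 4 states the theorems, Section 5 draws two consequences, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Stratified sampling and super-population

The population has $N$ units, and stratum $h$ contains a fraction $W_h$ of them. Given the strata, the units are independent. In stratum $h$,

$$\mathbf x\sim N_p(0,\Sigma_h),\qquad y=\mathbf x^T\beta+\varepsilon,\qquad \varepsilon\sim N(0,1), \tag{2.1}$$

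where $\varepsilon$ is independent of $\mathbf x$. The matrices $\Sigma_h$ may be singular, and their diagonal entries are at most 1. The true model $s_0=\{j:\beta_j\ne0\}$ has $q\geq 1$ elements, and $|\beta_j|\ge b$ on $s_0$.

Let $\Sigma=\sum_hW_h\Sigma_h$ be the population covariance. For a constant $\rho\in(0,1/6)$, we require

$$q\max_{j,k}|(\Sigma-I)_{jk}|\le\rho. \tag{2.2}$$

We write $\mathcal P$ for this class of populations.

A simple random sample of $n_h$ units is drawn without replacement from each stratum, and $n=\sum_h n_h$. Under the joint randomization, the sampled units are independent and follow (2.1). The scaled weights and the design effect are

$$w_i=nW_h/n_h\quad(i\text{ in stratum }h),\qquad D=n^{-1}\sum_iw_i^2 .$$

Limits are taken as $p\to\infty$. The other quantities may vary with $p$, subject to

$$\log q=o(\log p),\qquad w_{\max}^2\,q^2\log p=o(nD). \tag{2.3}$$

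Since $1\le D\le w_{\max}$, this implies $Dq^2\log p=o(n)$. Both $p<n$ and $p>n$ are allowed.

A lower bound over all of $\mathcal P$ would be uninteresting, because the oversampled units could simply carry no information. We therefore require that they do carry it. Suppose a stratum $h$ contains at least half of the sample, and put

$$\Delta(s)=\min_{\operatorname{supp}\theta\subseteq s}(\beta-\theta)^T\Sigma_h(\beta-\theta).$$

For $\kappa>0$ and $0\le t<1$, let $\mathcal P(\kappa,t)$ consist of the populations in $\mathcal P$ with the following property. There is a set $R\supseteq s_0$ with $|R|\le qp^t$ such that

$$\Delta(s)\ge\kappa b^2\quad\text{for all }|s|\le q,\text{ except possibly the }q\text{-element subsets of }R. \tag{2.4}$$

The main case is $t=0$. There $R=s_0$, and (2.4) says that every other model of size at most $q$ fits worse by a margin. For $t>0$, the stratum only narrows the search to $R$.

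## 3 Selection with and without weights

### 3.1 Weighted PPL-BIC

The pseudo-log-likelihood is $l_n(\theta)=-\frac12\sum_iw_i(y_i-\mathbf x_i^T\theta)^2$. For each $\lambda$ in a grid of polynomial size, maximize $l_n(\theta)-n\lambda\|\theta\|_1$. Among the resulting supports with at most $2q$ elements, select one that minimizes

$$\mathrm{BIC}_w(s)=-2\max_{\operatorname{supp}\theta\subseteq s}l_n(\theta)+\nu|s|. \tag{3.1}$$

For constants $r>t\geq 0$, we write $\mathrm{PPL}(r,t)$ for this procedure when

$$\nu=(r+t)D\log p$$

and the grid contains $\lambda_*=(\nu/n)^{1/2}$. It runs in polynomial time.

This is the $L_1$ version of the procedure of Xu, Chen and Mantel (2013), with $\nu$ in place of $\log n$. Adjustments of BIC for dimension and for design effects go back to Chen and Chen (2008) and Lumley and Scott (2015), respectively.

### 3.2 Unweighted best-subset search

Let $\mathrm{RSS}(s)$ be the unweighted residual sum of squares. Best-subset BIC minimizes, over all $s$,

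$$\mathrm{BIC}_u(s)=\mathrm{RSS}(s)+50\,q\,|s|\log p. \tag{3.2}$$

We also use best-subset search for screening. Among the models of size at most $q$, take those whose RSS is within $32q\log p$ of the smallest, and let $\hat R$ be their union.

## 4 Limits of polynomial-time selection

### 4.1 What can be attained

We call a procedure *consistent* over a class if $P(\hat s=s_0)\to1$ uniformly over that class.

**Theorem 1** Assume (2.3). Let $r>1$ be a constant with $\rho<(r-1)/(6r)$. If $nb^2\ge2rD\log p$, then $\mathrm{PPL}(r,1)$ is consistent over $\mathcal P$.

**Theorem 2** Assume (2.3) and $nb^2\ge1000\,q^2\kappa^{-1}\log p$.

(a) Best-subset BIC (3.2) is consistent over $\mathcal P(\kappa,0)$.

(b) Let $r>t$ be constants with $\rho<(r-t)/(6r)$, and suppose also that $nb^2\ge2rD\log p$. Then $\mathrm{PPL}(r,t)$, applied to the covariates in $\hat R$, is consistent over $\mathcal P(\kappa,t)$.

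These two theorems use standard arguments (see Wainwright 2009a, b). They are the benchmarks for the lower bounds. Note that $D$ is absent from the signal condition of Theorem 2(a).

### 4.2 What cannot be attained

An *efficient procedure* is a randomized algorithm whose running time is bounded by one polynomial in $n$ and $p$, the same for all $q$. It reads the data rounded to polynomially many bits. It may be given the strata, the weights, $q$, $b$ and all the $\Sigma_h$, and it may use or ignore the weights.

The lower bounds need only two strata. For a constant $\alpha$ and a rational $\rho$, consider designs with

$$W_2=\rho/q,\qquad W_1=1-W_2,\qquad q^2\log p=o(n_1),\qquad 2n_1\le n\le p^\alpha. \tag{4.1}$$

Here $N$ is any admissible population size, and $n$, $n_1$ and $b$ are sequences computable from $p$ in polynomial time. The small second stratum is oversampled, and

$$W_1^2\,n/n_1\le D\le n/n_1. \tag{4.2}$$

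We have $w_{\max}=nW_1/n_1$ and $nD\ge n_1w_{\max}^2$. Hence (2.3) holds whenever $\log q=o(\log p)$.

Some complexity hypothesis is needed, since best-subset search is efficient if P = NP. We use the following two.

**ETH (randomized).** For some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$.

**LWE (subexponential).** For each integer $K\ge2$ there is $\gamma\in(0,1)$ such that the following holds for all large $k$. Let $B$ be the least prime with $B\ge k^K$. Draw $U\in\mathbb Z_B^{k^2\times k}$ and $\sigma\in\mathbb Z_B^k$ uniformly, and let $e$ have independent $N(0,k)$ entries rounded to integers. No circuit of size $2^{k^\gamma}$ distinguishes $(U,U\sigma+e\bmod B)$ from a uniform pair with advantage $2^{-k^\gamma}$.

The first hypothesis goes back to Impagliazzo, Paturi and Zane (2001). The problem in the second is due to Regev (2009).

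**Theorem 3** Assume ETH. There is an absolute constant $c_0\in(0,1)$ with the following property. For every efficient procedure, every $\alpha$ and every rational $t\in[0,1)$, there are constants $q$ and $\kappa>0$ such that, for all designs (4.1) and all $b$ with

$$nb^2\le2\{t+c_0(1-t)\}D\log p,$$

we have

$$\liminf_{p\to\infty}\ \inf_{\mathcal P(\kappa,t)}P(\hat s=s_0)=0 .$$

**Theorem 4** Assume LWE, and fix $r,\eta\in(0,1)$. There are constants $C_1,C_2$ such that the following holds with $q=\lceil(\log p)^{C_1}\rceil$ and $\kappa=(\log p)^{-C_2}$. For every efficient procedure, all designs (4.1) and all $b$ with $nb^2\le2rD\log p$,

$$\lim_{p\to\infty}\ \inf_{\mathcal P(\kappa,0)}P\big\{|\hat s|\le p^{(1-r)/4},\ |\hat s\cap s_0|\ge\eta q\big\}=0 .$$

Theorem 4 holds for every $\rho$, and the constant $r$ in Theorem 1 can approach 1 as $\rho\to0$. Thus, for small $\rho$, efficient selection passes from a low positive selection rate to exact recovery near $nb^2=2D\log p$. On the same populations, Theorem 2(a) needs only $nb^2\ge(\log p)^{C}$ for a constant $C$, however large $D$ is.

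## 5 Two scenarios

### 5.1 Scenario 1: Bounded weights

Assume ETH and fix an efficient procedure. In (4.1), hold $n/n_1$ constant. With $q$ fixed, the weights are then bounded away from zero and infinity, and $D$ is a constant that we may make as large as we like.

First take $t=0$ in Theorem 3, and put $C=1000q^2/\kappa$, which does not depend on $D$. Throughout the range

$$C\log p\le nb^2\le2c_0D\log p,$$

best-subset BIC is consistent over $\mathcal P(\kappa,0)$ and the given procedure is not. Every efficient procedure therefore loses a factor proportional to $D$. By Theorem 1, weighted PPL needs a signal only of order $D\log p$.

Next fix any $r\in(0,1)$. Choose a rational $t$ with $0\le t<r<t+c_0(1-t)$, and take $\rho<(r-t)/(6r)$. Set $nb^2=2rD\log p$, with $D\ge500q^2/(r\kappa)$. The method of Theorem 2(b) is consistent over $\mathcal P(\kappa,t)$, and the given procedure is not. So the constant 2 cannot be lowered even for bounded weights and for populations on which consistent selection is possible.

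### 5.2 Scenario 2: Independent observations

The construction also applies outside surveys. Take a single stratum, drop (2.2), and assume instead that $\lambda_{\min}(\Sigma)\ge1/\Lambda$ for some $\Lambda\ge2$.

**Corollary 1** Suppose $q^2\log p=o(n)$ and $n\le p^\alpha$, with $n$, $\Lambda$ and $b$ computable from $p$ in polynomial time.

(a) Under their respective hypotheses, Theorem 3 with $t=0$ and Theorem 4 hold for this class, with $\Lambda$ in place of $D$ and $\kappa/2$ in place of $\kappa$. Theorem 2(a) also remains valid.

(b) If $p=o(n)$, $\log q=o(\log p)$ and $nb^2\ge2r\Lambda\log p$ for a constant $r>1$, then thresholded least squares is consistent.

Under LWE, thresholded least squares thus attains the polynomial-time threshold $2\Lambda\log p$ on these classes when $p=o(n)$. Under ETH, the gap to best-subset selection already occurs when the smallest eigenvalue is a sufficiently small constant.

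## 6 Concluding remarks

Under an ignorable design, the weights contain no information about the coefficients. Even so, under our hypotheses, the variance they add cannot in general be removed by any fast selection method. In the Gaussian setting of Section 2, the worst-case signal requirement of weighted PPL can be improved by exhaustive search, but essentially not in polynomial time.

The lower bounds are conditional and concern the worst case. They do not say that weighting is best for a particular survey, or that computation explains the simulation which prompted this work. Under ETH, the sparsity and the margin depend on the running time of the procedure, and the factor $D$ and the constant 2 are obtained on different classes. Theorem 4 obtains both on one class, but it separates efficient from exhaustive selection only when $D$ exceeds a power of $\log p$. We have not obtained both at once for bounded $D$.

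## Appendix

### A.1 Proof of Theorem 1

We prove a more general statement for use in Theorem 2(b). Let $0\le t\le1$, $r>t$, $\rho<(r-t)/(6r)$ and $nb^2\ge2rD\log p$. Let $R\supseteq s_0$ be nonrandom with $|R|\le qp^t$. We claim that, with probability tending to 1, $\mathrm{PPL}(r,t)$ returns $s_0$ on every covariate set between $s_0$ and $R$. Theorem 1 is the case $t=1$ and $R=\{1,\dots,p\}$.

Write $S=s_0$, $\mu=(r+t)/2$ and $\lambda_0^2=2D\log p/n$. Then $\lambda_*^2=\mu\lambda_0^2$ and $b^2\ge r\lambda_0^2$. Fix $\delta$ with $\rho<\delta<(r-t)/(6r)$. Since $\mu^2\ge rt$,

$$(1-3\delta)r>\mu,\qquad(1-3\delta)\mu>t. \tag{A.1}$$

**Concentration.** Put $G=n^{-1}\sum_i w_i\mathbf x_i\mathbf x_i^T$ and $\xi=n^{-1}\sum_i w_i\mathbf x_i\varepsilon_i$, and note that $EG=\Sigma$. Apply Bernstein's inequality (Vershynin 2018, Section 2.8) with a union bound. By (2.3), with probability tending to 1,

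$$\max_{j,k}|(G-\Sigma)_{jk}|\le C\Big\{\sqrt{D\log p/n}+w_{\max}\log p/n\Big\}=o(1/q),$$

$$\max_j\sum_iw_i^2x_{ij}^2\le nD+C\Big\{\sqrt{w_{\max}^2nD\log p}+w_{\max}^2\log p\Big\}=(1+o(1))nD .$$

Given the covariates, each $\xi_j$ is then centered normal with variance at most $(1+o(1))D/n$. Since $\log q=o(\log p)$, we may work on the event

$$q\max_{j,k}|(G-I)_{jk}|\le\delta,\qquad\max_{j\in S}|\xi_j|=o(\lambda_0),\qquad\max_{j\in R}|\xi_j|\le(\sqrt t+o(1))\lambda_0 .$$

On this event, $G_{SS}^{-1}$ has $\ell_\infty$ operator norm at most $1/(1-\delta)$, and $\|G_{jS}\|_1\le\delta$ for $j\notin S$.

Let $\tilde\beta$ be the weighted least squares fit on $S$. Then $\tilde\beta_S-\beta_S=G_{SS}^{-1}\xi_S$ has entries $o(\lambda_0)$. Its score $\tilde\xi=\xi-G_{\cdot S}G_{SS}^{-1}\xi_S$ vanishes on $S$ and is at most $(\sqrt t+o(1))\lambda_0$ in absolute value on $R$.

**The path contains $S$.** Define $\theta_S=\tilde\beta_S-\lambda_*G_{SS}^{-1}\operatorname{sign}(\beta_S)$, with $\theta=0$ elsewhere. By (A.1), $\sqrt\mu/(1-\delta)<\sqrt r$, so $\theta_S$ has the signs of $\beta_S$.

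The score $n^{-1}\nabla l_n(\theta)$ equals $\lambda_*\operatorname{sign}(\beta_S)$ on $S$. On $R\setminus S$, its absolute value is at most

$$(\sqrt t+o(1))\lambda_0+\lambda_*\delta/(1-\delta)<\lambda_* .$$

The last step uses (A.1) and $\{1-\delta/(1-\delta)\}^2\ge1-3\delta$. The optimality conditions hold strictly off $S$, and $G_{SS}$ is invertible. Hence $\theta$ is the unique maximizer at $\lambda_*$.

**BIC selects $S$.** Let $s\subseteq R$ with $|s|\le2q$. For $\theta$ supported on $s$, the vector $z=\theta-\tilde\beta$ has at most $3q$ nonzero entries. Therefore

$$\frac2n\{l_n(\tilde\beta)-l_n(\theta)\}=z^TGz-2z^T\tilde\xi\ge(1-3\delta)\sum_{j\in S\setminus s}\tilde\beta_j^2-\sum_{j\in s\setminus S}\frac{\tilde\xi_j^2}{1-3\delta}.$$

It follows that

$$\frac{\mathrm{BIC}_w(s)-\mathrm{BIC}_w(S)}{n\lambda_0^2}\ge|S\setminus s|\{(1-3\delta)r-\mu-o(1)\}+|s\setminus S|\Big\{\mu-\frac t{1-3\delta}-o(1)\Big\}.$$

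By (A.1), this is positive for $s\ne S$. ∎

### A.2 Proof of Theorem 2

We use two bounds from Laurent and Massart (2000):

$$P(\chi_k^2\ge2k+3x)\le e^{-x},\qquad P(\chi_k^2\le k/2)\le e^{-k/16}.$$

Let $X$ be the sample covariate matrix, and let $\Pi_s$ project onto the span of its columns in $s\cup s_0$. Take $x=2(|s|+1)\log p$ and sum over all $s$. With probability at least $1-2p^{-2}$, we have $\|\Pi_s\varepsilon\|^2\le8(|s|+q)\log p$ for every $s$.

Let $d_s$ be the distance from $X\beta$ to the span of the columns in $s$. For $u$ in the range of $\Pi_s$,

$$\|u+\varepsilon\|^2\ge\|\varepsilon\|^2+\|u\|^2/2-2\|\Pi_s\varepsilon\|^2 .$$

Consequently,

$$\mathrm{RSS}(s)\ge\|\varepsilon\|^2+d_s^2/2-16(|s|+q)\log p,\qquad\mathrm{RSS}(s_0)\le\|\varepsilon\|^2. \tag{A.2}$$

In the large stratum, $\mathbf x^T\beta$ is a linear function of $\mathbf x_s$ plus an independent $N(0,\Delta(s))$ variable. So for $|s|\le q$, the quantity $d_s^2$ is at least $\Delta(s)$ times a chi-squared variable with at least $n/2-q\ge n/3$ degrees of freedom. Since $q\log p=o(n)$, a union bound shows that, with probability tending to 1,

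$$d_s^2\ge n\kappa b^2/6\ge166\,q^2\log p \tag{A.3}$$

for all $s$ to which the inequality in (2.4) applies.

(a) If $|s|>q$, then $|s|+q\le3q(|s|-q)$, and (A.2) gives $\mathrm{BIC}_u(s)>\mathrm{BIC}_u(s_0)$. If $|s|\le q$ and $s\ne s_0$, then (A.2) and (A.3) show that the difference is at least $(83-32-50)q^2\log p>0$. This part uses only $q\log p=o(n)$ from (2.3), and it does not use (2.2).

(b) By (A.2), $\mathrm{RSS}(s_0)$ is within $32q\log p$ of the smallest RSS among models of size at most $q$. Any such model that is not contained in $R$ has RSS at least $\mathrm{RSS}(s_0)+51q\log p$. Hence $s_0\subseteq\hat R\subseteq R$, and Section A.1 applies. ∎

### A.3 The hard populations

Split $\{1,\dots,p\}$ into $q$ blocks, each of size at least $M=\lfloor p/q\rfloor$. A *transversal* is a set with exactly one index from each block.

Give each index $j$ an integer vector $c_j\in\{0,\dots,B-1\}^m$. Write $c(s)=\sum_{j\in s}c_j$, where the sum is taken over the integers. If $j$ lies in block $l$, put

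$$a_j=2^{-1/2}\big(\mathbf e_l,\ c_j/(B\sqrt m)\big)\in\mathbb R^{q+m},$$

where $\mathbf e_l$ is the $l$th coordinate vector of $\mathbb R^q$. With $A=(a_1,\dots,a_p)$ and a transversal $s_0$, set

$$\Sigma_1=I,\qquad\Sigma_2=A^TA,\qquad\beta=b\mathbf 1_{s_0}.$$

All entries of $\Sigma_2$ lie in $[0,1]$. So (2.2) holds under (4.1), and the population belongs to $\mathcal P$.

A unit of stratum 2 can be generated from $g\sim N(0,I_{q+m})$ by

$$\mathbf x=A^Tg,\qquad y=b\,g^Tu+\varepsilon,\qquad u=A\mathbf 1_{s_0}=2^{-1/2}\big(\mathbf 1_q,\ c(s_0)/(B\sqrt m)\big). \tag{A.4}$$

Thus **stratum 2 can be simulated from the vectors $c_j$ and the sum $c(s_0)$, without knowing $s_0$**.

Rounded Gaussian data can be simulated in polynomial time to within total variation $2^{-p}$. This error is negligible beside all the probabilities below, and we ignore it.

**Lemma 1** Let $|s|\le q$. If $s$ is not a transversal, then $\Delta(s)\ge b^2/2$. If it is, then

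$$\Delta(s)\ge\frac{b^2\|c(s)-c(s_0)\|^2}{4qmB^2}.$$

*Proof.* We have $\Delta(s)=\min_\theta\|bu-A\theta\|^2$, over $\theta$ supported on $s$. A non-transversal misses some block, and the coordinate of that block contributes $b^2/2$.

For a transversal, write $\theta_j=b(1+z_j)$ for $j\in s$. Put $f=\{c(s)-c(s_0)\}/(B\sqrt m)$, and let $H$ have the columns $c_j/(B\sqrt m)$, $j\in s$. Then

$$2\|bu-A\theta\|^2/b^2=\|z\|^2+\|f+Hz\|^2 .$$

Each column of $H$ has norm at most 1, so $\|f\|\le\|f+Hz\|+\sqrt q\,\|z\|$. By the Cauchy–Schwarz inequality, the right-hand side of the display is at least $\|f\|^2/(q+1)\geq\|f\|^2/(2q)$. ∎

The next lemma bounds the information leaked by stratum 1. Let $Q_T$ be the law of the sample from that stratum when the coefficient vector is $b\mathbf 1_T$. By (4.2), the assumption $nb^2\le2rD\log p$ implies $n_1b^2\le2r\log p$.

**Lemma 2** Fix $r'>r>0$ and $\eta\in(0,1]$. Suppose $n_1b^2\le2r\log p$ and $q=o(n_1)$. There are events $\mathcal G(s_0)$ with $Q_{s_0}\{\mathcal G(s_0)\}\to1$, uniformly in $s_0$, on which, for large $p$,

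$$\frac{dQ_{s_0}}{dQ_{s_0\setminus T}}\le p^{r'|T|}\qquad\text{for all }T\subseteq s_0\text{ with }|T|\ge\eta q .$$

*Proof.* Let $X$ be the covariate matrix of stratum 1, and put $\varepsilon=y-bX\mathbf 1_{s_0}$. Let $\Pi$ project onto the span of the columns of $X_{s_0}$. Take $\mathcal G(s_0)$ to be the event

$$\|X_{s_0}\|_{\rm op}\le\sqrt{n_1}+\sqrt q+n_1^{1/4},\qquad\|\Pi\varepsilon\|^2\le q\sqrt{\log p}.$$

Its probability tends to 1, by the Gaussian operator norm bound (Vershynin 2018, Section 7.3) and Markov's inequality. On this event, the log-likelihood ratio satisfies

$$\tfrac12b^2\|X\mathbf 1_T\|^2+b\,\varepsilon^TX\mathbf 1_T\le(r+o(1))|T|\log p+O\big(\sqrt{q|T|}\,(\log p)^{3/4}\big).$$

Since $q\le|T|/\eta$, the last term is $o(|T|\log p)$. ∎

### A.4 Proof of Theorem 3

We use two published results.

- For every $\delta>0$, a 3-CNF formula on $v$ variables can be rewritten, in time $2^{\delta v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\delta v}$ 3-CNF formulas on the same variables, each with $O_\delta(v)$ clauses (Impagliazzo, Paturi and Zane 2001).
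- If 3-SAT restricted to formulas with at most one solution has randomized $O(2^{\delta v})$-time algorithms for every $\delta>0$, then so does 3-SAT (Calabro, Impagliazzo, Kabanets and Paturi 2008).

A clause is equivalent to the equation

$$(\text{number of true literals})-z'-2z''=1$$

in two new binary variables, which the equation determines uniquely. ETH therefore gives an absolute constant $\delta_0\in(0,1)$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{\delta_0v})$.

> We are given at most $v$ integer equations $\Gamma z=f$ with exactly one solution $z^*\in\{0,1\}^v$. All entries of $\Gamma z-f$ lie in $[-4,4]$ for $z\in\{0,1\}^v$. Find $z^*$.

Set $c_0=\delta_0/8$. One simulation of a sample, together with one run of the procedure, takes time $O(p^\tau)$, where $\tau$ depends only on the procedure and $\alpha$. Choose an integer

$$q\ge\max\Big\{2,\ \frac{4\tau}{(1-t)\delta_0}\Big\}.$$

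Let $K=\lceil16/\delta_0\rceil$, let $B$ be a prime in $[q^K,2q^K]$, and put $\kappa=1/(8qB^2)$.

Suppose the conclusion fails. Then for some $\pi>0$ and all large $p$, the procedure succeeds with probability at least $\pi$ throughout $\mathcal P(\kappa,t)$. We use it to solve the problem above. Splitting the variables into blocks and guessing carries are familiar devices from reductions to $k$-SUM (Pătraşcu and Williams 2010; Abboud, Lewi and Williams 2014).

**Step 1: Encoding.** Add fewer than $q$ variables, each forced to be zero, so that $v=qk$. Put

$$L=\lfloor(q2^k)^{t/(1-t)}\rfloor,\qquad p=q2^kL .$$

Then

$$p^t/2\le L\le p^t,\qquad p^{1-t}\le q2^k. \tag{A.5}$$

Split the columns of $\Gamma$ into $q$ groups $\Gamma_1,\dots,\Gamma_q$ of $k$ columns each. In each block of covariates, assign every pattern $\zeta\in\{0,1\}^k$ to exactly $L$ indices. A transversal $s$ then spells an assignment $z(s)\in\{0,1\}^v$.

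Let $m=\lceil4(v+2)/\log_2B\rceil$, and draw a uniform matrix $F$ over $\mathbb Z_B$ with $m$ rows. For an index $j$ in block $l$ with pattern $\zeta$, set

$$c_j=F\Gamma_l\zeta\bmod B .$$

**Step 2: Separation.** For $z\ne z^*$, the vector $\Gamma z-f$ is nonzero modulo $B$, so $F(\Gamma z-f)$ is uniform on $\mathbb Z_B^m$. Since $B\ge16$, the probability that at least half of its entries vanish is at most

$$2^mB^{-m/2}\le B^{-m/4}\le2^{-v-2}.$$

Call $F$ *good* if this happens for no $z\ne z^*$. Then $F$ is good with probability at least $3/4$.

Let $F$ be good, and let $s_0$ be any of the $L^q$ transversals that spell $z^*$. We have $c(s)-c(s_0)\equiv F\{\Gamma z(s)-f\}\pmod B$. Hence $\|c(s)-c(s_0)\|^2\ge m/2$ whenever $z(s)\ne z^*$.

By Lemma 1, the population belongs to $\mathcal P(\kappa,t)$. The set $R$ consists of the $qL$ indices that carry the correct pattern for their block.

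**Step 3: Simulating stratum 2.** All these $s_0$ have the same sum $c(s_0)$. It equals $(Ff\bmod B)+B\omega$ for some $\omega\in\{0,\dots,q-1\}^m$. Guess $\omega$ uniformly, and generate stratum 2 by (A.4). The guess is correct with probability

$$q^{-m}\ge q^{-1}2^{-4(v+2)/K}=\Omega(2^{-\delta_0v/4}).$$

**Step 4: Simulating stratum 1.** Generate this stratum from $Q_\emptyset$, so that its responses are pure noise. Run the procedure, and check whether its output is a transversal that spells a solution.

Condition on a good $F$ and a correct guess, and write $P_\emptyset$ for the law of this experiment. Apply Lemma 2 with $T=s_0$, $r=t+c_0(1-t)$ and $r'=t+2c_0(1-t)$. For each $s_0$ that spells $z^*$,

$$\pi\le o(1)+p^{r'q}P_\emptyset(\hat s=s_0).$$

The $L^q$ events $\{\hat s=s_0\}$ are disjoint, and $P_\emptyset$ does not depend on which $s_0$ is used. By (A.5), the output therefore spells $z^*$ with probability at least

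$$\frac\pi2L^qp^{-r'q}=\Omega\big(p^{-2c_0(1-t)q}\big)=\Omega(2^{-2c_0v})=\Omega(2^{-\delta_0v/4}).$$

**Step 5: Repetition.** One trial of Steps 1–4 succeeds with probability $\Omega(2^{-\delta_0v/2})$. By (A.5) and the choice of $q$, it takes time $O(p^\tau)=O(2^{\delta_0v/4})$. Independent repetition finds $z^*$ with probability at least $2/3$ in time $O(2^{3\delta_0v/4})$. This is a contradiction. ∎

### A.5 Proof of Theorem 4

We compare two laws for the vectors $c_j$. Under the first, $c(s_0)$ determines $s_0$. Under the second, it reveals very little. LWE makes the two laws indistinguishable. This device comes from the lossy functions of Peikert and Waters (2008), and its matrix form for LWE appears in Goldwasser, Kalai, Peikert and Vaikuntanathan (2010).

Take $K=\lceil32/\{\eta(1-r)\}\rceil$, and let $\gamma$ be given by the hypothesis. Let $B$ be the least prime with $B\ge q^K$, where

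$$q=\lceil(\log p)^{2/\gamma}\rceil,\qquad m=\lceil2q\log p/\log B\rceil .$$

For large $p$ we have $m\le q^2$. Choose $C_2$ so that $\kappa\le1/(4qmB^2)$ for large $p$.

Draw $s_0$ uniformly among the transversals, independently of the $c_j$. Call a run a *success* if the event in Theorem 4 occurs.

**Step 1: The uniform law.** Let the $c_j$ be independent and uniform. For a transversal $s\ne s_0$, the difference $c(s)-c(s_0)$ is uniform modulo $B$. Hence, with probability at least $1-p^qB^{-m}\ge1-p^{-q}$, no other transversal has the same sum as $s_0$. By Lemma 1, the population then belongs to $\mathcal P(\kappa,0)$.

It therefore suffices to show that the average success probability under this law tends to zero.

**Step 2: The lossy law.** Let

$$c_j=U\sigma_j+e_j\bmod B,$$

with one uniform $U\in\mathbb Z_B^{m\times q}$ and independent pairs $(\sigma_j,e_j)$ as in LWE of dimension $q$.

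Given the $c_j$, a circuit of size polynomial in $p$ can draw $s_0$, simulate the sample, run the procedure and test for success. Replace the $c_j$ by uniform vectors one at a time. In each replacement, the other vectors can be generated from $U$, so LWE bounds the change in the success probability by $2^{-q^\gamma}$. The hypothesis applies because $2^{q^\gamma}\ge2^{(\log p)^2}$ exceeds every polynomial in $p$.

The success probabilities under the two laws thus differ by at most $p2^{-q^\gamma}\to0$. It remains to treat the lossy law.

**Step 3: There are few possible sums.** With probability at least $1-2pme^{-q/2}\to1$, every entry of every $e_j$ is at most $q$ in absolute value. Fix such a realization.

For a transversal $s$, the sum $c(s)$ is determined by three things: $\sum_{j\in s}\sigma_j\bmod B$, the vector $\sum_{j\in s}e_j$, and $m$ carries in $\{0,\dots,q-1\}$. The set $\mathcal U$ of these sums therefore satisfies

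$$|\mathcal U|\le B^q(2q^2+1)^mq^m\le B^qq^{4m}\le p^{(8/K+o(1))q}\le p^{\{\eta(1-r)/4+o(1)\}q}. \tag{A.6}$$

**Step 4: No procedure succeeds under the lossy law.** This step needs no bound on running time.

For $c\in\mathcal U$, let $\hat s_c$ be the output when stratum 2 is generated by (A.4) with $c$ in place of $c(s_0)$. Replace this output by $\emptyset$ if it has more than $p^{(1-r)/4}$ elements. For fixed $c$, the set $\hat s_c$ is a randomized function of the data of stratum 1 alone.

Let $k=\lceil\eta q\rceil$. For a set $J$ of $k$ blocks, let $T_J$ be the part of $s_0$ in those blocks. Success implies that $T_J\subseteq\hat s_c$ for some $J$ and some $c\in\mathcal U$.

Apply Lemma 2 with $r'=r+(1-r)/4$. When the data follow $Q_{s_0\setminus T_J}$, they are independent of $T_J$, whose elements are independent and uniform in their blocks. So for fixed $J$ and $c$, averaging over $s_0$ gives

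$$P\{\mathcal G(s_0),\ T_J\subseteq\hat s_c\}\le p^{r'k}\Big(\frac{p^{(1-r)/4}}M\Big)^k=p^{-\{(1-r)/2-o(1)\}k}.$$

Sum over $J$ and $c$, and use (A.6). The success probability is at most

$$P\{\mathcal G(s_0)^c\}+2^q\,p^{-\{\eta(1-r)/4-o(1)\}q}\longrightarrow0 . \qquad ∎$$

### A.6 Proof of Corollary 1

(a) Take $\Sigma=\Lambda^{-1}I+(1-\Lambda^{-1})A^TA$. Its diagonal entries are at most 1, and its smallest eigenvalue is at least $1/\Lambda$. Each $\Delta(s)$ is at least half of its value in Section A.3.

Let $(\mathbf x',y')$ be a unit of stratum 1 with coefficient vector $b\Lambda^{-1/2}\mathbf 1_{s_0}$, and let $g$ and $u$ be as in (A.4). Then

$$\mathbf x=\Lambda^{-1/2}\mathbf x'+(1-\Lambda^{-1})^{1/2}A^Tg,\qquad y=y'+(1-\Lambda^{-1})^{1/2}\,b\,g^Tu$$

follows (2.1) with covariance $\Sigma$ and $\beta=b\mathbf 1_{s_0}$.

The whole sample is thus generated from the $c_j$, the sum $c(s_0)$, and $n$ units of stratum 1 with signal $b\Lambda^{-1/2}$. Lemma 2 applies to these units when $nb^2\le2r\Lambda\log p$. Sections A.4 and A.5 use the sample only through this representation, so they apply unchanged. As noted in Section A.2, Theorem 2(a) does not require (2.2).

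(b) If $p=o(n)$, then $\lambda_{\min}(X^TX)\ge(1-o(1))n/\Lambda$ with probability tending to 1. Given $X$, each least squares error is then centered normal with variance at most $(1+o(1))\Lambda/n$.

With probability tending to 1, the largest error is at most $(1+o(1))(2\Lambda\log p/n)^{1/2}$, and the largest error on $s_0$ is of smaller order. Since $2<r+1<2r$, thresholding at $\{(r+1)\Lambda\log p/n\}^{1/2}$ recovers $s_0$. ∎
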